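# Large State Spaces Restore the Curse of Multiagency in Robust Markov Games with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious uncertainty sets and per-agent linear features have been proposed as a way to learn robust Markov games at a cost independent of the numbers of states and joint actions. The existing guarantees evaluate a mixture of product policies one component at a time. We show that they cannot be strengthened to the usual coarse correlated equilibrium (CCE), which evaluates the correlated policy itself.

Consider $n$ agents with two actions each, $S\ge\mathrm{poly}(1/\varepsilon)$ states, and a fixed horizon and total variation radius. We prove that the minimax sample complexity of an $\varepsilon$-robust CCE is
$$\exp\Big(\widetilde\Theta\big(\min\{n,\ \varepsilon^{-2}\ln S\}\big)\Big).$$
The lower bound holds with horizon two, known rewards and four-dimensional features. Tabular games therefore admit a quasi-polynomial sample bound but no polynomial one. Large state spaces force $2^{\Omega(n)}$ samples at constant accuracy. This exponential bound persists under online access to an adversarial environment, and it also holds with a generative model for $\chi^2$ and Kullback–Leibler sets.

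## 1 Introduction

In a robust Markov game (RMG), each agent judges a policy by its worst return over a set of transition kernels. Learning such a game faces two obstacles of scale. The joint action space is exponential in the number of agents, which is the *curse of multiagency*. The state space may also be too large to enumerate.

Shi et al. [2] addressed the first obstacle with *fictitious* uncertainty sets, which are balls around the next-state law conditioned on the agent's own action. Gai and Shi [1] added per-agent linear features of dimension $d$. They obtained a bound of $\widetilde O(H^9d^3/\varepsilon^4)$ samples at horizon $H$, as well as a $\sqrt T$ regret bound under a new online protocol.

Both papers define the robust value of an arbitrary correlated policy. Their guarantees, however, average robust values over the product policies in a mixture. The usual robust CCE [3, 4, 5] uses the value of the correlated policy that the agents execute, and [1, Appendix A] presents that policy as the learned solution. The two evaluations differ because the worst case is nonlinear in the nominal kernel. We therefore ask:

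> *How many samples are needed for the correlated policy itself to be a robust equilibrium, and can linear features remove the dependence on the state space?*

Our contributions are the following.

- **A lower bound.** With $d=4$, every algorithm needs $\exp(\Omega(\min\{n,\varepsilon^{-2}\ln S\}))$ samples (Theorem 1). To our knowledge, this is the first superpolynomial sample lower bound for a CCE of an RMG.
- **An algorithm with nearly the same exponent.** Theorem 2 matches the exponent up to one logarithmic factor. For fixed $S$, $H$, $\varepsilon$ and action sets, its cost is polynomial in $n$. A large state space is thus necessary for the curse at constant accuracy.
- **An online lower bound.** Under the protocol of [1], regret stays linear until exponentially many episodes have been drawn (Theorem 3).

| Work | Uncertainty set | What is evaluated | Model | Samples |
|---|---|---|---|---|
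| [5] | $(s,\mathbf a)$-rectangular | correlated policy | tabular | $\widetilde O(S/\varepsilon^4)$ |
| [2] | fictitious | each component | tabular | $\widetilde O(nS/\varepsilon^4)$ |
| [1] | fictitious | each component | linear | $\widetilde O(d^3/\varepsilon^4)$ |
| **This work** | fictitious | correlated policy | tabular or linear | $\exp(\widetilde\Theta(\min\{n,\varepsilon^{-2}\ln S\}))$ |

*Table 1. Generative-model results for total variation (TV) sets, with two actions per agent and fixed horizon and radius.*

## 2 Related work

**Robust Markov games.** For balls indexed by joint actions, Shi et al. [3] gave an upper bound proportional to the number of joint actions. Jiao and Li [4] removed that factor for contamination sets, and Wang [5] removed it for TV sets. The CCE lower bounds in [3, 4] are polynomial in all parameters.

**Hardness of equilibria.** Exponential query bounds for Nash equilibria come from fixed-point problems [8, 9, 6]. We use Rubinstein's theorem [6] as a black box, and we borrow the imitation structure and unary encoding of these reductions. They rely on independent play, so they do not apply to a CCE. Some correlated equilibrium notions in Markov games are known to be computationally hard [10, 11]. Our bounds concern samples and are unconditional.

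**Information and influence.** Lemma 3 is a biased version of classical random access codes [12] and of the fact that a random binary polytope contains a cube [13]. Lemma 4 is an entropy form of the principle that few independent players are pivotal [14, 15]. Summing regrets to cancel zero-sum transfers, as in Lemma 1, is familiar from polymatrix games [16].

## 3 Problem Formulation

### 3.1 Background: linear Markov games

There are $n$ agents, a horizon $H$, at most $S$ states, and at most $A$ actions per agent, where $S,A\ge2$. Rewards $r_{i,h}(s,\mathbf a)$ lie in $[0,1]$, and the nominal kernel is $P^0_h(\cdot\mid s,\mathbf a)$.

Agent $i$ has a known feature map $\phi_i(s,a_i)\in\mathbb R^d$. As in [1, (2)], for every Markov policy of the other agents, agent $i$'s mean reward and mean next-state law at each step are linear in $\phi_i(s,a_i)$. Every tabular game satisfies this with $d=SA$.

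A query $(h,s,\mathbf a)$ to the *generative model* returns all rewards and one nominal next state.

### 3.2 Robust linear Markov games with correlated policies

Agent $i$ has a radius $\sigma_i\in[0,1]$. For a law $P$ and a function $W$ on states, define the robust backup
$$\rho_i(P,W)=\min\{QW:\mathrm{TV}(Q,P)\le\sigma_i\}.$$
If $\min W=0$ and $W\le1$, duality [17, Lemma 1] gives
$$\rho_i(P,W)=\max_{\beta\in[0,1]}Pg_{i,\beta},\qquad g_{i,\beta}=\min\{W,\beta\}-\sigma_i\beta. \tag{1}$$
For such $W$, the backup is therefore convex in $P$ and $1$-Lipschitz in TV. If $W$ is the indicator of a proper subset $G$ of the states, then $\rho_i(P,W)=(P(G)-\sigma_i)_+$.

**Robust value functions.** Fix $(h,s)$, and write $r_i(\mathbf a)$ and $P_{\mathbf a}$ for the reward and nominal law there. For a distribution $\mu$ over joint actions, the values of obeying and of deviating to $a$ are
$$U_i(\mu;W)=\mathbb E_\mu r_i(\mathbf a)+\sum_a\mu(a_i=a)\,\rho_i\big(\mathbb E_\mu[P_{\mathbf a}\mid a_i=a],W\big),$$
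$$D_i(a,\mu;W)=\mathbb E_\mu r_i(a,\mathbf a_{-i})+\rho_i\big(\mathbb E_\mu P_{(a,\mathbf a_{-i})},W\big).$$
For a possibly correlated Markov policy $\pi$, set
$$V^\pi_{i,h}(s)=U_i\big(\pi_h(s);V^\pi_{i,h+1}\big),\qquad V^{\star,\pi_{-i}}_{i,h}(s)=\max_aD_i\big(a,\pi_h(s);V^{\star,\pi_{-i}}_{i,h+1}\big),$$
with both equal to zero at step $H+1$. These are the robust values defined in [1, (3)–(6)].

**Solution concept.** Let
$$\mathrm{gap}_i(\pi;s)=\big(V^{\star,\pi_{-i}}_{i,1}(s)-V^\pi_{i,1}(s)\big)_+.$$
The policy is an *$\varepsilon$-robust CCE* if all these gaps are at most $\varepsilon$.

**Remark.** The proofs in [1] control values given by a different Bellman recursion, in which each mixture component has its own ball. Our lower bounds do not apply to those values. The displayed criterion [1, (10)], read literally, places the best response inside the expectation. Under that reading, a random component has small average gap, so Proposition 1 in Appendix A applies to it as well.

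## 4 Robust Linear Markov Games with a Generative Model

### 4.1 Hard Instance Design

**Signal games.** We begin with a one-step game in which agent $k$ has two actions, a reward $r_k(\mathbf a)$ and a *signal* $q_k(\mathbf a)$. Under a joint distribution, define
$$\widetilde U_k=\mathbb E r_k+\sum_a\big(\mathbb E[q_k\mathbf 1\{a_k=a\}]\big)_+,\qquad \widetilde D_k(a)=\mathbb E r_k(a,\mathbf a_{-k})+\big(\mathbb E q_k(a,\mathbf a_{-k})\big)_+.$$
The agent's gap is $(\max_a\widetilde D_k(a)-\widetilde U_k)_+$.

**A gate that reads an expectation.** Let $M\ge121$ be an absolute integer constant, fixed in Appendix A. Put $\eta=1/M$ and $N=20M^3$.

A gate takes an input $b\in[-1,1]$ that depends only on the actions of agents outside the gate. It has $N$ *voters* with actions $z_k\in\{-1,1\}$, whose average is $Z$. Each voter has two *inspectors* with actions $\iota_k^\pm\in\{0,1\}$. Define the fines
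$$F_k^\pm=5M\,\iota_k^\pm\,(\pm z_kb-\eta).$$

- Inspector $(k,\pm)$ has reward $F_k^\pm$ and signal $0$.
- Voter $k$ has reward $-z_kZ-F_k^+-F_k^-$ and signal $b+\eta z_k$.

The output of the gate is $o=\mathbf 1\{Z>\eta/2\}$.

> **Lemma 1.** Suppose that every agent in the gate has gap at most $1/N$ and that $|\mathbb Eb|\ge4\eta$. Then $\Pr\big(o\ne\mathbf 1\{\mathbb Eb>0\}\big)\le\eta$.

The output is nearly deterministic even if the input fluctuates and all actions are correlated with it.

**The fixed-point game.** Given $f:[0,1]^m\to[0,1]^m$, give each coordinate $j\in[m]$ a block of $B=N(3M+1)$ agents, consisting of:

- $N$ *relays* with actions $w_k\in\{0,1\}$, whose average is $Y_j$;
- $M$ gates with inputs $Y_j-l\eta$ and outputs $o_{j,l}$, for $l\in[M]$.

Put $X_j=\eta\sum_lo_{j,l}$. A relay in block $j$ has reward $-w_kY_j$ and signal $w_kf_j(X)$.

Finally, divide all rewards and signals by $12M$, which places them in $[-1,1]$. Call the resulting game $\Gamma_f$. It has $n'=Bm$ agents, and only the relay signals depend on $f$.

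**Encoding the signals in few states.** Fix a common radius $\sigma\in(0,1)$, and put $v=\sigma(1-\sigma)$.

> **Lemma 2.** For $0<\theta\le v/3$, suppose that the convex hull of $\mathcal C\subseteq\{0,1\}^{n'}$ contains $\sigma\mathbf 1+[-\theta,\theta]^{n'}$. Then for every $H\ge2$ and $n\ge n'$ there is a robust linear Markov game with $|\mathcal C|+1$ states and $d=4$ whose gaps at a state $s_1$ are $\theta$ times those of $\Gamma_f$. Its rewards and features do not depend on $f$. Each query can be simulated with one evaluation of $f$.

> **Lemma 3.** Such a set $\mathcal C$ exists with $|\mathcal C|\le\theta^{-5}\exp(10n'\theta^2/v)$.

### 4.2 Algorithm Design

The algorithm works backward in time and solves one stage $(h,s)$ at a time. Divide rewards and continuation values by $H$, and shift each continuation value to have minimum zero. We suppress the continuation values from the notation.

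For a product distribution $x$, let $P(x)$ be the next-state law. Let $r_i(a,x)$ and $P_i(a,x)$ be the mean reward and next-state law when agent $i$ switches to $a$. Put
$$t_i(a,x)=\mathrm{TV}\big(P_i(a,x),P(x)\big).$$
The *influence* of agent $i$ under a mixture $\xi$ of product distributions is
$$I_i(\xi)=\mathbb E_{x\sim\xi}\sum_ax_i(a)t_i(a,x).$$

> **Lemma 4.** Every mixture satisfies $\sum_iI_i(\xi)^2\le\frac12\ln S$.

The algorithm freezes the few influential agents at fixed mixed strategies. The other agents learn with $t_i$ as a bonus. Since the influential set depends on the outcome, we try all small sets and combine the runs by a fixed-point argument.

**Algorithm 1 (Freeze-and-Hedge, accuracy $\tau$).**

1. Put $K=\lceil\ln S/(2\tau^2)\rceil$ and $G=\lceil2A/\tau\rceil$. Let $\mathcal Z$ consist of the tuples $\zeta=(\zeta_i)_{i\in[n]}$ with at most $K$ nonzero components. Each $\zeta_i$ is a nonnegative vector on agent $i$'s actions, with entries in $G^{-1}\mathbb Z$ and $\|\zeta_i\|_1\le1$.
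2. For each $\zeta\in\mathcal Z$, run $T_0=\lceil2\ln A/\tau^2\rceil$ rounds. Agent $i$ plays $x_i=\zeta_i+(1-\|\zeta_i\|_1)p_i$, where $p_i$ is the Hedge iterate for the estimated gains $\widehat r_i+\widehat t_i\in[0,2]$. In each round, use fresh samples to estimate every $r_i(a,x)$ within $\tau/3$ and every $P_i(a,x)$ within $\tau/3$ in TV. All other hatted quantities are plug-in estimates.
3. For $\lambda\in\Delta(\mathcal Z)$, let $\xi_\lambda$ draw a run from $\lambda$ and then a uniform round. Let $\mu_\lambda$ be the resulting law of the joint action. Define
$$y_i(a)\propto\exp\Big(\frac{\ln A}{\tau}\widehat D_i(a,\mu_\lambda)\Big),\qquad \chi_i=\min\big\{1,(\widehat I_i(\xi_\lambda)/\tau-2)_+\big\},$$
$$\Phi(\lambda)_\zeta\propto\Big(\tau-\max_i\|\zeta_i-\chi_iy_i\|_1\Big)_+.$$
4. Choose a fixed point $\lambda=\Phi(\lambda)$. Return $\mu_\lambda$ and the estimates $\widehat U_i(\mu_\lambda)$.

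Steps 3 and 4 use no samples. We make no claim about running time.

### 4.3 Theoretical Guarantees

> **Theorem 1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $\sigma\in(0,1)$, $n\ge1/c$, $0<\varepsilon\le c\,\sigma(1-\sigma)$ and $S\ge\varepsilon^{-12}$. Put
> $$\Lambda=\min\Big\{n,\ \frac{\sigma(1-\sigma)\ln S}{\varepsilon^2}\Big\}.$$
> There is a family of robust linear Markov games with $n$ agents, at most $S$ states, $A=2$, $d=4$ and radius $\sigma$, all sharing the same rewards and features. Any algorithm that returns an $\varepsilon$-robust CCE with probability at least $2/3$ on each of them needs at least $e^{c\Lambda}$ queries in the worst case. This holds even if equilibrium is required at only one initial state.

> **Theorem 2 (Upper bound).** There is an absolute constant $C$ such that, for all radii and all $\varepsilon,\delta\in(0,1)$, an $\varepsilon$-robust CCE can be learned with probability at least $1-\delta$ using at most
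> $$\min\Big\{\exp\Big(\frac{CH^4\ln S}{\varepsilon^2}\Big[\ln n+A\ln\frac{AH}{\varepsilon}\Big]\Big),\ \ A^n\Big(\frac{ndAH}{\varepsilon}\Big)^C\Big\}\cdot\ln\frac e\delta$$
> queries. The first bound does not use the features.

Fix $H\ge2$, $\sigma\in(0,1)$ and $A=2$, and let $d\ge4$. In the range of Theorem 1, the logarithm of the minimax sample complexity is then $\min\{n,\varepsilon^{-2}\ln S\}$, up to a factor $O(\ln(nd/\varepsilon))$.

**Features cannot replace states.** At a small constant accuracy and $S\ge2^n$, the complexity is $2^{\Theta(n)}$ although $d=4$. No bound polynomial in $(n,d,A,H,1/\varepsilon)$ is possible.

**Fictitious sets are harder than $(s,\mathbf a)$-rectangular sets.** When $n\ge\varepsilon^{-2}\ln S$, the lower bound is $S^{\Omega(1/\varepsilon^2)}$. This rules out every fixed polynomial even for tabular games. With the same equilibrium definition and known rewards, balls indexed by joint actions need only $\widetilde O(SAH^9/\varepsilon^4)$ samples [5].

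The obstruction also extends beyond TV.

> **Corollary 1.** Replace the TV ball by $\{Q:\chi^2(Q\|P)\le\sigma\}$ or $\{Q:\mathrm{KL}(Q\|P)\le\sigma\}$. For each $\sigma>0$ there is an $\varepsilon>0$ at which learning an $\varepsilon$-robust CCE requires $2^{\Omega(n)}$ queries, with $H=A=2$, $d=4$ and known rewards.

**Technical insights.** Under a fictitious set, an agent faces one worst case per action, shared by all outcomes of the correlation device. The gate turns this shared choice into a nearly deterministic bit, which removes the advantage of correlation. Doing so requires agents whose actions move the next-state law by about $\varepsilon$. Lemmas 3 and 4 show that $S$ states can accommodate about $\varepsilon^{-2}\ln S$ such agents, and no more.

## 5 Robust Linear Markov Games with an Online Adversarial Environment

### 5.1 Interactive Data Collection

We use the protocol of [1, Definition 1], including its hybrid episodes. Each episode starts at $s_1$ and follows a policy chosen by the learner. At any step, the learner may request a nominal transition. It may instead name an agent and a function $W$, and request a transition from a law minimizing $QW$ over that agent's ball.

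The minimizer need not be unique, so we fix a canonical one. Order the states by $W$, breaking ties by a fixed order, and move the top $\sigma$ of the mass to the first state.

The learner announces policies $\pi^1,\dots,\pi^T$ and incurs
$$\mathrm{Regret}(T)=\max_i\sum_{t=1}^T\mathrm{gap}_i(\pi^t;s_1).$$
As in [1], the sampling episodes themselves incur no regret.

### 5.2 Theoretical Guarantee

> **Theorem 3.** In the setting of Theorem 1, suppose that a learner draws at most $E$ episodes, where $T\le E\le e^{c\Lambda}$. On some game in the family, $\mathrm{Regret}(T)>\varepsilon T$ with probability at least $1/3$.

Take $\varepsilon$ constant and $S\ge2^n$. Then no learner that draws $\mathrm{poly}(n,T)$ episodes can guarantee regret $\mathrm{poly}(n,d,A,H)\,T^{1-\alpha}$, for any fixed $\alpha>0$.

## 6 Conclusion

Under fictitious uncertainty sets, the cost of learning a correlated robust equilibrium is governed by $\min\{n,\varepsilon^{-2}\ln S\}$, even for constant-dimensional features. Evaluating each mixture component separately is therefore a substantive relaxation, and polynomial guarantees cannot survive its removal. We leave open the logarithmic factor in the exponent, the regime of very few states, and the sharp dependence on $H$, $\sigma$ and $A$.

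## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Write $\|x\|^2=\frac1m\sum_jx_j^2$ for $x\in\mathbb R^m$. We use the following result.

> **Theorem A** ([6, Theorem 3.2 and Corollary 4.4 of the full version]; see also [7, Section 5]). There are constants $L\ge1$ and $\varepsilon_0,c_0\in(0,1)$ such that the following holds for all large $m$. Suppose that a randomized algorithm, given value queries to any $L$-Lipschitz map $f:[0,1]^m\to[0,1]^m$, finds a point with $\|f(x)-x\|\le\varepsilon_0$ with probability at least $2/3$. Then it makes at least $2^{c_0m}$ queries in the worst case.

Fix $M=\lceil(11L/\varepsilon_0)^2\rceil$ and $\varepsilon_1=\eta/(12MNB)$. Both are absolute constants.

### A.2 Proof pipeline

Let $f$ be $L$-Lipschitz. Consider any joint distribution whose average gap in $\Gamma_f$ is at most $\varepsilon_1$. Write $\bar X=\mathbb EX$, $\bar Y=\mathbb EY$ and $\bar f=\mathbb Ef(X)$. Steps 1–4 show that $\bar X$ is an approximate fixed point. They use the payoffs before division by $12M$.

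**Step 1: most blocks are good.** Call a block *good* if all its agents have gap at most $1/N$. The average gap is at most $\eta/(NB)$. By Markov's inequality, at most $\eta m$ agents have gap above $1/N$. Hence at most $\eta m$ blocks are not good.

**Step 2: $X$ concentrates.** Fix a good block $j$. At most eight indices $l$ satisfy $|\bar Y_j-l\eta|<4\eta$. For every other $l$, Lemma 1 gives $o_{j,l}=\mathbf 1\{l\eta<\bar Y_j\}$ except with probability $\eta$. Moreover, $\eta\,\#\{l:l\eta<\bar Y_j\}$ is within $\eta$ of $\bar Y_j$. Thus $\mathbb E|X_j-\bar Y_j|\le10\eta$.

Since $|X_j-\bar Y_j|\le1$ in every block,
$$\mathbb E\|X-\bar X\|^2+\|\bar X-\bar Y\|^2=\mathbb E\|X-\bar Y\|^2\le11\eta. \tag{2}$$
The Lipschitz property then gives
$$\mathbb E\|f(X)-\bar f\|^2+\|\bar f-f(\bar X)\|^2=\mathbb E\|f(X)-f(\bar X)\|^2\le11L^2\eta. \tag{3}$$

**Step 3: the relays report $\bar f$.** Fix a good block $j$ and abbreviate $f_j=f_j(X)$. Relay signals are nonnegative, so
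$$\widetilde U_k=\mathbb E[w_k(f_j-Y_j)],\qquad\widetilde D_k(0)=0,\qquad\widetilde D_k(1)\ge\mathbb E[f_j-Y_j]-1/N.$$
The better deviation is worth at least $\bar f_j\widetilde D_k(1)$. Averaging the gap inequalities over the relays gives
$$\mathbb E[(Y_j-\bar f_j)(Y_j-f_j)]\le2/N.$$
Since $2(Y_j-\bar f_j)(Y_j-f_j)\ge(Y_j-\bar f_j)^2-(f_j-\bar f_j)^2$, we obtain
$$\mathbb E(Y_j-\bar f_j)^2\le\mathbb E(f_j-\bar f_j)^2+4/N.$$
Average over all blocks and apply (3) to get
$$\|\bar Y-\bar f\|^2\le11L^2\eta+4/N+\eta\le13L^2\eta. \tag{4}$$

**Step 4: decoding.** By (2)–(4) and the triangle inequality,
$$\|f(\bar X)-\bar X\|\le(2\sqrt{11}+\sqrt{13})L\sqrt\eta\le11L\sqrt\eta\le\varepsilon_0.$$
The point $\bar X$ can be computed from the joint distribution without querying $f$.

**Step 5: choosing the parameters.** Set
$$\theta=\varepsilon/\varepsilon_1,\qquad m=\lfloor\varepsilon_1^2\Lambda/(20B)\rfloor.$$
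The hypotheses give $\Lambda\ge1/c$. For small enough $c$, the dimension $m$ is therefore large enough for Theorem A, and $\theta\le v/3$.

We also have $n'\le n$ and $n'\theta^2/v\le(\ln S)/20$. Since $\theta\ge\varepsilon$ and $S\ge\varepsilon^{-12}$, Lemma 3 gives
$$|\mathcal C|\le\varepsilon^{-5}\sqrt S\le\varepsilon S\le S-1.$$
The hard family consists of the games of Lemma 2, as $f$ ranges over all $L$-Lipschitz maps.

**Step 6: summing up.** Theorem 1 follows from the next statement by taking $c\le c_1$.

> **Proposition 1.** Suppose that a procedure makes at most $Q$ generative queries and lists at most $Q$ policies. Suppose that on each game in the family, with probability at least $1/2$, some listed policy satisfies $\frac1{n'}\sum_{k\le n'}\mathrm{gap}_k(\pi;s_1)\le\varepsilon$. Then $Q\ge e^{c_1\Lambda}$ for an absolute constant $c_1>0$.

To prove it, simulate the procedure twice using Lemma 2, and evaluate $f$ at the point $\bar X$ of each listed policy. This uses at most $4Q$ evaluations. By Step 4, it finds an $\varepsilon_0$-fixed point with probability at least $3/4$. Theorem A gives $4Q\ge2^{c_0m}$, which implies the claim because $\Lambda\ge1/c$ is large. ∎

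### A.3 Proof of auxiliary results

**Proof of Lemma 1.** Put $\bar b=\mathbb Eb$, $\vartheta=\mathbf 1\{\bar b>0\}$ and $u=\eta\vartheta$. Let $\bar F_k=\mathbb E[F_k^++F_k^-]$. Each inspector can deviate to either action, so
$$\bar F_k\ge5M\big(|\mathbb E[z_kb]|-\eta\big)_+-2/N. \tag{5}$$

Suppose that voter $k$ deviates to $a$. Its first reward term becomes at least $-aZ-2/N$, and its signal term is $(\bar b+\eta a)_+=\vartheta\bar b+ua$. Average the two deviations so that $a$ has mean $u$. The averaged fines are nonpositive, because $|ub|\le\eta$. Hence
$$\widetilde U_k=-\mathbb E[z_kZ]-\bar F_k+C_k\ \ge\ \vartheta\bar b+u^2-u\,\mathbb EZ-3/N, \tag{6}$$
where $C_k=\sum_a\big(\mathbb E[(b+\eta a)\mathbf 1\{z_k=a\}]\big)_+\le1+\eta$.

Inequality (6) gives $\bar F_k\le2+2\eta+3/N\le4$. Then (5) gives $|\mathbb E[z_kb]|\le2\eta$. Now
$$\mathbb E[(b+\eta a)\mathbf 1\{z_k=a\}]=\tfrac12\bar b+\tfrac a2\mathbb E[z_kb]+\eta a\Pr(z_k=a).$$
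The first term has magnitude at least $2\eta$, and the other two together have magnitude at most $2\eta$. For both values of $a$, the expression is therefore nonnegative if $\vartheta=1$ and nonpositive if $\vartheta=0$. It follows that $C_k=\vartheta\bar b+u\,\mathbb Ez_k$.

Substitute this into (6), use $\bar F_k\ge-2/N$, and average over $k$. The result is $\mathbb E(Z-u)^2\le5/N$. An incorrect output requires $|Z-u|\ge\eta/2$, which has probability at most $20/(N\eta^2)=\eta$. ∎

**Proof of Lemma 2.** The state space is $\{s_1\}\cup\mathcal C$. Let $r_k$ and $q_k$ be the normalized rewards and signals of $\Gamma_f$.

- At step 1 in $s_1$, agent $k\le n'$ receives $\frac12+\theta r_k(\mathbf a)$. The next state is drawn from a law on $\mathcal C$ with mean $\sigma\mathbf 1+\theta q(\mathbf a)$, selected by a fixed rule from that mean.
- At step 2 in a state $s\in\mathcal C$, agent $k\le n'$ receives the bit $s(k)$.
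- All other rewards are zero, and all other transitions lead to $s_1$. Agents beyond the first $n'$ have no effect.

Both continuation values of agent $k$ at step 2 equal the indicator of $\{s\in\mathcal C:s(k)=1\}$. Under $\mathbf a$, this set has probability $\sigma+\theta q_k(\mathbf a)$. By (1), $U_k=\frac12+\theta\widetilde U_k$ and $D_k=\frac12+\theta\widetilde D_k$.

For the features, take standard basis vectors of $\mathbb R^4$. Use $e_1,e_2$ for the agent's two actions at $s_1$. Use $e_{3+s(k)}$ at $s\in\mathcal C$, or $e_3$ if $k>n'$. For any policy of the other agents, pairs $(s,a_k)$ with the same feature have the same mean reward and next-state law. Linearity therefore holds. The coefficients are numbers in $[0,1]$ and probability measures, so the norm bounds of [1] also hold.

Finally, the answer to a query depends on $f$ only through $f(X(\mathbf a))$. ∎

**Proof of Lemma 3.** Put $\kappa=n'\theta^2/v$, and let $P=\mathrm{Bernoulli}(\sigma)^{\otimes n'}$. Fix $u$ with $\|u\|_1=1$, and define
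$$\mathcal E_u=\{s:\langle u,s-\sigma\mathbf 1\rangle\ge2\theta\}.$$
Let $Q$ have independent bits with means $\sigma+3\theta\,\mathrm{sgn}(u_k)$. Under $Q$, the inner product has mean $3\theta$ and is at most $1$. Hence $Q(\mathcal E_u)\ge\theta$. By Cauchy–Schwarz,
$$\theta^2\le P(\mathcal E_u)\,\mathbb E_P(dQ/dP)^2\le P(\mathcal E_u)(1+9\theta^2/v)^{n'}\le P(\mathcal E_u)e^{9\kappa}.$$

Take a $\theta$-net of the $\ell_1$ unit sphere of size at most $(3/\theta)^{n'}$. Draw
$$\big\lfloor\theta^{-2}e^{9\kappa}n'\ln(3/\theta)\big\rfloor+1$$
independent points from $P$. By a union bound, with positive probability they meet $\mathcal E_u$ for every $u$ in the net. Let $\mathcal C$ be such a set. Since $n'\le e^\kappa/(4\theta^2)$ and $\ln(3/\theta)\le3/\theta$, its size is at most $\frac34\theta^{-5}e^{10\kappa}+1\le\theta^{-5}e^{10\kappa}$.

By the net property, every $u$ with $\|u\|_1=1$ satisfies $\max_{s\in\mathcal C}\langle u,s-\sigma\mathbf 1\rangle\ge\theta$. Comparing support functions gives the required containment. ∎

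**Proof of Corollary 1.** By data processing, the backup of an indicator $\mathbf 1_G$ is $\psi(P(G))$, where $\psi(p)$ is the smallest Bernoulli mean in the ball around $\mathrm{Bernoulli}(p)$. Equality is attained by rescaling $P$ on $G$ and on its complement. The function $\psi$ is convex and nondecreasing, and it vanishes exactly on an interval $[0,p_0]$.

- For $\chi^2$, we have $\psi(p)=\big(p-\sqrt{\sigma p(1-p)}\big)_+$. Thus $p_0=\sigma/(1+\sigma)$ and $\psi(p_0+x)\sim(1+\sigma)x/2$ as $x\downarrow0$.
- For KL, we have $p_0=1-e^{-\sigma}$. The value $q=\psi(p_0+x)$ tends to zero and satisfies $q\ln(1/q)+O(q)=e^\sigma x+O(x^2)$. Thus $q\sim e^\sigma x/\ln(1/x)$.

In both cases, $\psi(p_0+\theta u)/\psi(p_0+\theta)\to u_+$ on $[-1,1]$ as $\theta\downarrow0$. Monotonicity makes the convergence uniform. Fix $\theta<\min\{p_0,1-p_0\}$ such that the error is at most $\varepsilon_1/4$ and $\gamma=\psi(p_0+\theta)\le1/2$.

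Repeat the construction of Lemma 2 with $m=\lfloor n/B\rfloor$, $\mathcal C=\{0,1\}^{n'}$, means $p_0+\theta q_k$ and rewards $\frac12+\gamma r_k$. A $(\gamma\varepsilon_1/2)$-robust CCE then has gaps at most $\varepsilon_1$ in $\Gamma_f$. Steps 1–4 and Theorem A finish the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof pipeline

**Step 1: reduction to one stage.** Put $\tau=\varepsilon/(11H^2)$. It suffices to find, in each normalized stage, a law $\mu$ and numbers $\widehat v_i$ such that
$$\max_aD_i(a,\mu)\le\widehat v_i+10\tau,\qquad U_i(\mu)\ge\widehat v_i-\tau. \tag{7}$$

Indeed, undo the normalization and clip $\widehat v_i$ to $[0,H-h+1]$. This defines $\widehat V_{i,h}(s)$, the continuation value for step $h-1$. Clipping preserves (7), because the unnormalized $U_i$ and $D_i$ lie in that interval.

The backup is monotone and commutes with adding constants. Backward induction therefore gives
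$$V^{\star,\pi_{-i}}_{i,1}\le\widehat V_{i,1}+10H^2\tau,\qquad V^\pi_{i,1}\ge\widehat V_{i,1}-H^2\tau.$$
All gaps are then at most $\varepsilon$.

**Step 2: estimation.** We have $|\mathcal Z|\le(n(G+1)^A)^K$. Over all stages, Algorithm 1 estimates at most $J=HS|\mathcal Z|T_0nA$ pairs consisting of a reward and a law. Using $O((S+\ln(J/\delta))/\tau^2)$ fresh samples for each pair makes all estimates accurate with probability at least $1-\delta$. The total is within the first bound of the theorem.

Condition on this event. Every gain $r_i+t_i$ is estimated within $\tau$. The laws entering $U_i$ and $D_i$ are mixtures, with known weights, of the laws $P_i(a,x)$. By the Lipschitz property, $\widehat I_i$, $\widehat D_i$ and $\widehat U_i$ are accurate within $\tau$ simultaneously for all $\lambda$.

The softmax loses at most $\tau$ against the largest estimated value. Therefore
$$\sum_ay_i(a)D_i(a,\mu_\lambda)\ge\max_aD_i(a,\mu_\lambda)-3\tau. \tag{8}$$

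**Step 3: the fixed point exists.** If $\chi_i>0$, then $I_i>\tau$. By Lemma 4, at most $K$ agents have $\chi_i>0$. Rounding each $\chi_iy_i$ down to the grid gives an element of $\mathcal Z$ within distance $\tau/2$. The normalizing sum in $\Phi$ is therefore positive.

Hence $\Phi$ is a continuous self-map of $\Delta(\mathcal Z)$, and Brouwer's theorem supplies a fixed point $\lambda$. Every $\zeta$ in its support satisfies $\|\zeta_i-\chi_iy_i\|_1\le\tau$. In every round of every such run,
$$\big\|x_i-\chi_iy_i-(1-\chi_i)p_i\big\|_1\le2\tau. \tag{9}$$

Below, $\mu=\mu_\lambda$, $D_i^\star=\max_aD_i(a,\mu)$, and $\mathbb E$ averages over the run and the round.

**Step 4: agents with $\chi_i=1$.** For each $a$, let $g_a$ attain the maximum in (1) for the law $\mathbb EP_i(a,x)$. We have
$$\mu(a_i=a)\,\mathbb E_\mu[P_{\mathbf a}\mid a_i=a]=\mathbb E[x_i(a)P_i(a,x)].$$
By (1), it follows that
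$$U_i(\mu)\ge\mathbb E\sum_ax_i(a)\big[r_i(a,x)+P_i(a,x)g_a\big].$$
The bracket lies in $[-1,2]$ and has expectation $D_i(a,\mu)$. By (9), replacing $x_i$ with $y_i$ costs at most $3\tau$. Then (8) gives $U_i(\mu)\ge D_i^\star-6\tau$.

**Step 5: agents with $\chi_i<1$.** Here $I_i<4\tau$. Put $\bar\rho=\rho_i(\mathbb EP(x))$ and $\ell(a)=r_i(a,x)+t_i(a,x)\in[0,2]$. The Lipschitz property and convexity of TV give
$$D_i(a,\mu)\le\bar\rho+\mathbb E\ell(a). \tag{10}$$

On the estimated gains, Hedge has average regret at most $\sqrt{2\ln A/T_0}\le\tau$ in every run [18, Theorem 2.2]. Its average regret on the true gains is thus at most $3\tau$. Together with (10), this gives
$$\mathbb E\langle p_i,\ell\rangle\ge D_i^\star-\bar\rho-3\tau.$$
By (8) and (10), the same bound holds with $y_i$ in place of $p_i$. Using (9), we obtain
$$\mathbb E_\mu r_i+I_i=\mathbb E\langle x_i,\ell\rangle\ge D_i^\star-\bar\rho-5\tau.$$
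Convexity of the backup now yields
$$U_i(\mu)\ge\mathbb E_\mu r_i+\bar\rho\ge D_i^\star-9\tau.$$
In both cases, $\widehat v_i=\widehat U_i(\mu)$ satisfies (7). This proves the first bound.

**Step 6: the bound independent of $S$.** Fix $h$, $i$ and $\mathbf a$. Apply linearity to the policy that plays $\mathbf a_{-i}$ at every state. In normalized units, the function
$$u_i(s,\mathbf a,\beta)=r_{i,h}(s,\mathbf a)+P_h^0(\cdot\mid s,\mathbf a)g_{i,\beta}$$
is linear in $\phi_i(s,a_i)$.

Choose at most $d$ states whose features form a maximum-volume basis of the span of $\{\phi_i(s,a_i)\}_s$. By Cramer's rule, every other feature is a combination of these with coefficients in $[-1,1]$; this is a barycentric spanner [19]. At these states, estimate $u_i$ within $\tau/d$ for all $\beta$ on a grid of mesh $\tau$. Linear extension gives accuracy $\tau$ at every state. By Hoeffding's inequality and a union bound, the total cost is within the second bound of the theorem.

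At each state, take a Nash equilibrium of the finite game in which agent $i$ chooses $(a_i,\beta_i)$ and receives $\widehat u_i(s,\mathbf a,\beta_i)$. Let $\mu$ be the resulting product law of the actions, and let $\widehat v_i$ be the equilibrium payoff. Since $g_{i,\beta}$ is $1$-Lipschitz in $\beta$, (1) gives $D_i^\star\le\widehat v_i+2\tau$ and $U_i(\mu)\ge\widehat v_i-\tau$. Thus (7) holds. ∎

### B.2 Proof of Lemma 4

Fix a product distribution $x$, and draw $\mathbf a\sim x$ and $s'\sim P_{\mathbf a}$. Write $\mathsf I$ for mutual information. The inequalities of Jensen and Pinsker give
$$\Big(\sum_ax_i(a)t_i(a,x)\Big)^2\le\tfrac12\,\mathsf I(a_i;s').$$
The actions are independent, so $\sum_i\mathsf I(a_i;s')\le\mathsf I(\mathbf a;s')\le\ln S$. Average over $x\sim\xi$ and apply Jensen's inequality again. ∎

## Appendix C. Proof of Theorem 3

**Step 1: simulating an episode.** Only the first transition depends on $f$. If it is nominal, one generative query simulates it.

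Suppose that it is adversarial, and let $P$ be the center of the ball. We can sample from $P$ with one query, by first drawing the other agents' actions from their conditional law. Let $F^{-1}$ be the quantile function of $P$ in the order of Section 5.1. The adversary draws a uniform $\omega\in[0,1]$. It returns $F^{-1}(\omega)$ if $\omega\le1-\sigma$, and the first state otherwise.

Draw $R$ samples from $P$ and sort them. Replace all but the lowest $\lfloor(1-\sigma)R\rfloor$ by the first state, and return a uniformly chosen entry.

To bound the error, represent the samples as $F^{-1}(\omega_1),\dots,F^{-1}(\omega_R)$. An exact sampler would keep the lowest $R'=\#\{j:\omega_j\le1-\sigma\}$ entries, where $R'\sim\mathrm{Binomial}(R,1-\sigma)$. The two samplers disagree with probability at most
$$\frac{\mathbb E\big|R'-\lfloor(1-\sigma)R\rfloor\big|}{R}\le\frac{\sqrt R/2+1}{R}\le\frac2{\sqrt R}.$$
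With $R=144E^2$, the whole interaction is simulated within TV distance $1/6$ using at most $144E^3$ queries.

**Step 2: applying the lower bound.** Suppose that $\mathrm{Regret}(T)\le\varepsilon T$ with probability at least $2/3$ on every game in the family. On this event, averaging over rounds and over the first $n'$ agents shows that some $\pi^t$ has average gap at most $\varepsilon$.

The simulated learner therefore meets the hypothesis of Proposition 1, with success probability at least $2/3-1/6=1/2$. Hence $144E^3\ge e^{c_1\Lambda}$. Since $E\le e^{c\Lambda}$ and $\Lambda\ge1/c$, this is impossible once the absolute constant $c$ is small enough. ∎
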